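\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{LR-UCB: A finite-time Lai--Robbins theorem for any number of arms,
with a Hellinger remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Wang and Mullhaupt bound the regret of Hellinger-UCB in one-parameter
exponential families by a multiple of $\log T$ that depends on Hellinger
distances. We determine the optimal leading term simultaneously for all horizons
$T$ and all numbers of arms. Let $\delta_i$ be the squared Hellinger distance
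from arm $i$ to the best arm, and let $\Lambda_i=\sum_j1/\max(\delta_i,\delta_j)$.
We give a UCB algorithm whose regret charges arm $i$ only the expected length of
Wald's one-sided test at level $\Lambda_i/T$, plus $C\log\log T/\delta_i$ pulls.
The constant $C$ is universal, and the bound holds in every continuous family
with monotone likelihood ratio. In every regular exponential family we prove a
matching lower bound, on each instance, for all policies with a uniform
logarithmic guarantee. For Bernoulli, Poisson, Gaussian, uniform and Laplace
rewards the leading term is $\sum_i\Delta_i\log_+(T/\Lambda_i)/\KL_i$. When the
number of arms is a power of $T$, as in cold-start recommendation, this is
smaller than the Lai--Robbins expression at first order.
\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, upper confidence bound,
Hellinger distance, monotone likelihood ratio, sequential tests.

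\section{Introduction}
\subsection{Stochastic multi-armed bandit problem}
A player faces $K$ arms with unknown reward distributions. In each round
$t=1,\dots,T$ the player selects an arm $A_t$ and observes an independent reward
from it. Write $\Delta_i$ for the difference between the largest mean and the
mean of arm $i$, and $N_i(t)$ for the number of pulls of arm $i$ up to round $t$.
The pseudo-regret is
\begin{equation}
 \bar R_T=\sum_{i=1}^K\Delta_i\,\E[N_i(T)].
\end{equation}
Let $\KL_i$ be the Kullback--Leibler divergence from arm $i$ to the best arm.
The classical benchmark is due to Lai and Robbins \cite{LR}.

\begin{theorem}\label{thm:LR}
In a regular one-parameter exponential family, suppose that a policy has
$\bar R_T=o(T^a)$ on every instance for every $a>0$. Then
$\liminf_{T\to\infty}\E[N_i(T)]/\log T\geqslant1/\KL_i$ for each sub-optimal arm.
\end{theorem}

Lai \cite{Lai} attained this limit with an upper confidence bound (UCB) whose
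exploration level is about $\log(T/N_i)$. Auer, Cesa-Bianchi and Fischer
\cite{ACF} gave a finite-time analysis of a simpler index, with a larger constant.
Capp\'e et al.\ \cite{CGMMS} proved the bound $\log T/\KL_i+O(\sqrt{\log T})$ for
KL-UCB in exponential families. For bounded rewards, Honda and Takemura
\cite{HT} and Garivier et al.\ \cite{GHMS} obtained a negative second term of
order $\log\log T$ on each fixed instance. Ren and Zhang \cite{RZ} combined the
exact leading constant with a uniform remainder for Gaussian rewards. Their
logarithm is essentially $\log(T\Delta_i^2)$ and does not decrease with $K$.
The same is true of the bounds of Qin, Jun and Zhang \cite{QJZ} for exponential
families.

Closed-form indices based on the Hellinger distance were studied by Liu et al.\
\cite{LWBS} and by Yang, Wang and Mullhaupt \cite{YWM}. Let $\delta_i$ be the
squared Hellinger distance from arm $i$ to the best arm. For Hellinger-UCB with
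parameter $c$ in an exponential family, Theorem~3.1 of \cite{YWM} states that
\begin{equation}\label{eq:YWM}
 \E[N_i(T)]\leqslant\frac{c\log T}{-\log(1-\delta_i/(1+\epsilon))}
 +\sum_{t\leqslant T}t^{-2c}+O(1).
\end{equation}
It also asserts that the sum can be replaced by $O(1)$ when $c>1/4$. This second
assertion fails for $c<1/2$. For Bernoulli arms, $-\log(1-\delta_i)/\KL_i\to1/2$
as the mean of arm $i$ tends to zero, so it would contradict
Theorem~\ref{thm:LR}. We therefore compare with \eqref{eq:YWM} for
$c\geqslant1/2$. Our proofs use no result of \cite{YWM}.

\subsection{Cold start and the number of arms}
The application in \cite{YWM} ranks about ten thousand new articles. In such a
problem $\log K$ is comparable with $\log T$, and a limit taken with $K$ fixed
need not give the right leading term. MOSS \cite{AB}, kl-UCB$^{++}$ \cite{MG} and
KL-UCB-Switch \cite{GHMS} reduce the exploration level to about $\log(T/(KN_i))$.
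This is minimax optimal, but MOSS can be polynomially worse than UCB when the
gaps are unequal \cite{L18}.

The closest earlier work is Lattimore's \cite{L16,L18}. For Gaussian and
sub-Gaussian rewards he replaced $K$ by an effective number of arms. He proved
finite-time upper and lower bounds that agree up to a constant factor and
iterated logarithms. The exact constant is attained in \cite{L18} in the limit
$T\to\infty$ on a fixed instance. Both the quantity $\Lambda_i$ below and the
denominator in our exploration level are adapted from \cite{L16}.

We remove the constant factor and the Gaussian assumption. Our upper bound has
leading constant one, uniformly in $K$, $T$, the instance and the family. It
requires only a monotone likelihood ratio and mild continuity, so it also covers
families that are not exponential and whose support moves with the parameter.
Our lower bound has the same leading term in every regular exponential family
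and in several other families. To our knowledge, such a matching pair of bounds
is new even for Gaussian or Bernoulli rewards.

\section{Setup And Notations}
Let $\Theta\subseteq\mathbb R$ be an interval. The distributions $P_\theta$,
$\theta\in\Theta$, have finite means and densities $p_\theta$ with respect to a
$\sigma$-finite measure on $\mathbb R$. For two densities put
\begin{equation}
 \rho(p,q)=\int\sqrt{pq},\qquad H^2(p,q)=1-\rho(p,q),\qquad B(p,q)=-\log\rho(p,q).
\end{equation}
We often write parameters in place of densities. Recall that $H$ is a metric and
that $H^2\leqslant B\leqslant\KL/2$. Also,
$H^2(p^{\otimes n},q^{\otimes n})\leqslant nH^2(p,q)$, and the total variation
distance is at most $\sqrt2H$. We make three assumptions.
\begin{itemize}
\item[(A1)] Monotone likelihood ratio \cite{KR}:
$p_a(x)p_b(y)\geqslant p_a(y)p_b(x)$ whenever $a\leqslant b$ and $x\leqslant y$.
\item[(A2)] The map $\theta\mapsto P_\theta$ is injective and continuous for $H$.
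\item[(A3)] There is a countable $D\subseteq\Theta$ such that each $\theta$ is
the limit of points $\eta_k\in D$ with $p_{\eta_k}\to p_\theta$ pointwise.
\end{itemize}
Assumption (A3) serves to reduce suprema to countable ones. All three hold for
an exponential family $p_\theta(x)=e^{\theta x-\psi(\theta)}$. Such a family is
\emph{regular} if $\Theta$ is its whole natural parameter space and is open. The
assumptions also hold for the uniform laws on $[0,\theta]$ and for log-concave
location families, with right-continuous densities. Integrating (A1) shows that
$P_\theta$ increases stochastically with $\theta$.

For the analysis, label the arms so that $\theta_1\geqslant\dots\geqslant\theta_K$.
Put $\delta_i=H^2(\theta_i,\theta_1)$ and $B_i=B(\theta_i,\theta_1)$. These are
nondecreasing in $i$ by Lemma~\ref{lem:order}, and $\Delta_i$ is nondecreasing by
stochastic order. For a sub-optimal arm define
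\begin{equation}
 \Lambda_i=\sum_{j=1}^K\frac1{\max(\delta_i,\delta_j)}
 =\frac i{\delta_i}+\sum_{j>i}\frac1{\delta_j},
 \qquad h_i=\log_+\frac T{\Lambda_i},
\end{equation}
where $\log_+=\max(\log,0)$.

Each arm carries an infinite i.i.d.\ sequence of rewards, revealed one pull at a
time. Let $L_{i,n}(\theta)$ be the likelihood of the first $n$ rewards of arm $i$.
We omit $i$ when it is clear. Wald's one-sided test \cite{Wald} and its expected
length are
\begin{equation}
 \tau_i(x)=\min\{n\geqslant0:L_{i,n}(\theta_i)\geqslant e^xL_{i,n}(\theta_1)\},
 \qquad W_i(x)=\E[\tau_i(x)].
\end{equation}
This test is given both distributions, and it rejects $\theta_1$ wrongly with
probability at most $e^{-x}$. Lemma~\ref{lem:W} shows that for $x\geqslant0$,
\begin{equation}\label{eq:W}
 \frac x{\KL_i}\leqslant W_i(x)\leqslant\frac x{2B_i}+\frac2{\delta_i}.
\end{equation}
By the elementary renewal theorem for random walks, $W_i(x)/x\to1/\KL_i$ as
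$x\to\infty$.

Throughout, $T\geqslant16$, $2\leqslant K\leqslant T$ and $\ell=\log T$. From now
on $C$ and $c$ denote positive numerical constants, which may change from line
to line. They depend on nothing, not even on the family.

\section{The LR-UCB Algorithm}
Discarding arm $i$ by mistake can cost $T$ pulls. If the chance of that mistake
is $\Lambda_i/T$, its expected cost is $\Lambda_i$. This is about the effort
needed in any case to examine all the arms at resolution $\delta_i$. The
algorithm uses its own pull counts as a proxy for this effort.

\subsection{Main algorithm}
LR-UCB takes the upper end of a likelihood-ratio confidence set. With the current
counts $N_j$, let
\begin{equation}\label{eq:g}
 \lambda_i=\sum_{j=1}^K\min(N_i,N_j),\qquad g_i=\log\frac T{\lambda_i}+7\log\log T,
\end{equation}
\begin{equation}\label{eq:U}
 \mathcal C_i=\Big\{\theta\in\Theta:L_{i,N_i}(\theta)>e^{-g_i}
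 \sup_\eta L_{i,N_i}(\eta)\Big\},\qquad U_i=\sup\mathcal C_i.
\end{equation}
The supremum of the likelihood is almost surely finite by Lemma~\ref{lem:dev}.
Since $g_i>0$, the set $\mathcal C_i$ is not empty. In an exponential family,
$U_i$ is the KL-UCB index at level $g_i$, written in the natural parameter.

\begin{algorithm}[h]
\caption{LR-UCB}
\begin{enumerate}
\item Input: the horizon $T$, the number of arms $K$ and the family $(p_\theta)$.
\item In rounds $1,\dots,K$, pull each arm once.
\item In rounds $K+1,\dots,T$, compute the indices \eqref{eq:U} and pull an arm
with the largest index. Among tied arms, choose one with the fewest pulls.
\end{enumerate}
\end{algorithm}

\subsection{Optimality of LR-UCB}
We begin with the number of pulls of one arm.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), for every instance and every sub-optimal arm $i$, LR-UCB
satisfies
\[
 \E[N_i(T)]\leqslant W_i(h_i)+\frac{C\log\log T}{\delta_i}+\frac{C\Lambda_i}{i\log T}.
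\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The last term disappears when we sum over the arms.

\begin{theorem}\label{thm:regret}
Under (A1)--(A3), LR-UCB satisfies
\[
 \bar R_T\leqslant\sum_{i:\Delta_i>0}\Delta_i
 \Big(W_i(h_i)+\frac{C\log\log T}{\delta_i}\Big).
\]
The same inequality holds for $\sum_{i:\Delta_i>0}w_i\E[N_i(T)]$, with the
factors $\Delta_i$ replaced by any nondecreasing weights $w_i\geqslant0$.
\end{theorem}
\begin{proof}
With all sums restricted to sub-optimal arms,
\[
 \sum_i\frac{w_i\Lambda_i}{i\ell}\leqslant\frac1\ell\sum_j\frac{w_j}{\delta_j}
 \Big(1+\sum_{2\leqslant i<j}\frac1i\Big)\leqslant2\sum_j\frac{w_j}{\delta_j}.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

By \eqref{eq:W}, $W_i(h_i)$ exceeds the leading term of \eqref{eq:YWM} by at most
$2/\delta_i$. On a fixed instance it gives the Lai--Robbins constant. Since
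$h_i\leqslant\log_+(T\delta_i/i)$, it also gains from small gaps and from the rank
of the arm.

A lower bound on each instance must exclude policies that simply guess the best
arm. We use a Hellinger version of the uniform logarithmic condition of
Garivier, M\'enard and Stoltz \cite{GMS}, imposed only on the total number of
sub-optimal pulls.

\begin{definition}
Fix the family, $K$, $T$ and $A\geqslant1$. A policy, possibly randomized and
dependent on $T$, is \emph{$A$-stable} if on every instance
$\sum_{j:\Delta_j>0}\E[N_j(T)]\leqslant A\log T\sum_{j:\Delta_j>0}1/\delta_j$.
\end{definition}

Theorem~\ref{thm:regret} with $w_i=1$, together with \eqref{eq:W}, shows that
LR-UCB is $C$-stable.

\begin{theorem}\label{thm:lower}
Consider an $A$-stable policy, an instance and a sub-optimal arm $i$.
\begin{itemize}
\item[(a)] In every regular exponential family,
\[
 \E[N_i(T)]\geqslant W_i(h_i)-\frac{C\log(A\log T)}{\delta_i}.
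\]
\item[(b)] Under (A1)--(A3), suppose that $p_{\theta_i}\leqslant e^rp_{\theta_1}$
on $\{p_{\theta_1}>0\}$ for some $r\geqslant0$. Suppose also that
$H^2(\theta_1,\theta)\geqslant\delta_i$ for some $\theta>\theta_1$. Then the same
bound holds with $W_i(r)$ subtracted from its right side.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Combining Theorems~\ref{thm:regret} and~\ref{thm:lower} gives the following.

\begin{corollary}
In every regular exponential family, for all $K$, $T$ and all instances, LR-UCB
satisfies
\[
 \Big|\bar R_T-\sum_{i:\Delta_i>0}\Delta_iW_i(h_i)\Big|
 \leqslant C\log\log T\sum_{i:\Delta_i>0}\frac{\Delta_i}{\delta_i}.
\]
No $A$-stable policy improves on its regret, on any instance, by more than
$C\log(A\log T)\sum_{i:\Delta_i>0}\Delta_i/\delta_i$.
\end{corollary}

\section{Examples}
In each setting below, $0\leqslant W_i(x)-x/\KL_i\leqslant C/\delta_i$ and the
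lower bound in Theorem~\ref{thm:lower}(a) holds. The regret of LR-UCB therefore
satisfies
\begin{equation}\label{eq:explicit}
 \Big|\bar R_T-\sum_{i:\Delta_i>0}\frac{\Delta_i}{\KL_i}\log_+\frac T{\Lambda_i}\Big|
 \leqslant C\log\log T\sum_{i:\Delta_i>0}\frac{\Delta_i}{\delta_i},
\end{equation}
with no restriction on the parameters. Write
$Z=\log(p_{\theta_i}/p_{\theta_1})(X)$ with $X\sim P_{\theta_i}$. When $\KL_i$ is
finite, Wald's identity shows that $\KL_iW_i(x)-x$ is the mean overshoot over $x$
of the random walk with steps distributed as $Z$.

\subsection{Setting 1: Bernoulli rewards}
Let the means be $\mu_i<\mu_1$. The overshoot is at most
$z=\log\frac{1-\mu_i}{1-\mu_1}$. If $z\leqslant2$, then
$z/\KL_i\leqslant1/\delta_i$. If $z>2$, then
\[
 \KL_i\geqslant(1-\mu_i)z+\mu_i-\mu_1\geqslant(1-\mu_i)(z-1)\geqslant\delta_iz/2,
\]
because $\delta_i\leqslant\mu_1-\mu_i\leqslant1-\mu_i$. In both cases
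$W_i(x)\leqslant x/\KL_i+2/\delta_i$.

\subsection{Setting 2: Poisson, Gaussian and gamma rewards}
Here the Gaussian variance and the gamma shape are known. In these families
$\psi''$ is nondecreasing, so Taylor's formula gives
$\operatorname{Var}Z=(\theta_1-\theta_i)^2\psi''(\theta_i)\leqslant2\KL_i$.
Lorden's inequality \cite{Lorden} bounds the mean overshoot of a random walk with
positive drift by $\E[Z_+^2]/\E[Z]$. Hence
$W_i(x)\leqslant x/\KL_i+1+2/\KL_i\leqslant x/\KL_i+2/\delta_i$.

\subsection{Setting 3: Families that are not exponential}
For uniform rewards on $[0,\theta]$, we have $Z=\KL_i=2B_i$ and
$W_i(x)=\lceil x/\KL_i\rceil$. Take $r=2B_i$.

For the standard Laplace and logistic location families, the log-likelihood
ratio is at most $r=\Delta_i$. The affinities $\rho$ are $(1+r/2)e^{-r/2}$ and
$(r/2)/\sinh(r/2)$ respectively, so $r\leqslant C(1+B_i)$. The overshoot adds at
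most $r/(2B_i)\leqslant C/\delta_i$ to $W_i(x)$.

In all three families $W_i(r)\leqslant C/\delta_i$ by \eqref{eq:W}, and
$H^2(\theta_1,\theta)\to1$ as $\theta\to\infty$. Thus
Theorem~\ref{thm:lower}(b) applies.

\section{Cold start example}
Consider Bernoulli clicks with a fixed best rate in $(0,1)$. Suppose first that
the other $\lfloor T^\alpha\rfloor$ articles share a fixed lower positive rate,
where $0<\alpha<1$. Then $h_i=(1-\alpha)\log T+O(1)$. By \eqref{eq:explicit}, the
regret of LR-UCB is $1-\alpha+o(1)$ times the Lai--Robbins expression
$\sum_i\Delta_i\log T/\KL_i$.

Now take $\lfloor T^{1/2}\rfloor$ articles with a fixed gap, and
$\lfloor T^{1/3}\rfloor$ close rivals of the best article with gap $T^{-1/4}$. The
rivals dominate the regret. For them $\delta_i\asymp T^{-1/2}$ and
$\Lambda_i\asymp T^{5/6}$, so
\[
 \bar R_T=\Big(\frac16+o(1)\Big)\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{\KL_i}.
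\]
A bound with the logarithm $\log(T\delta_i)$ would give $1/2$ in place of $1/6$.
By Theorem~\ref{thm:lower}, no $A$-stable policy with $A=T^{o(1)}$ goes below $1/6$.

\section{Conclusion}
In regular exponential families, the optimal regret of stable policies is the
cost of one Wald test per arm at level $\Lambda_i/T$, up to $C\log\log T/\delta_i$
pulls per arm. The Hellinger distance fixes both the level of the test and the
size of the remainder. The upper bound extends to families with monotone
likelihood ratio.

The result has some limitations. LR-UCB needs the horizon, and its index is not
in closed form in general. The constant $C$ has not been optimized. For a fixed
instance with bounded or Gaussian rewards, the second-order terms in
\cite{HT,GHMS,RZ} are smaller than ours. Outside exponential families, our lower
bound needs the conditions of Theorem~\ref{thm:lower}(b).

\appendix
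\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
For bounded $T$ the theorem follows from $N_i(T)\leqslant T$ by enlarging $C$. So
here and in Lemmas~\ref{lem:dev}--\ref{lem:time} we assume that $T$ exceeds a
numerical constant. In particular $7\log\ell\leqslant g_j\leqslant2\ell$ for all
arms in all rounds. We say that an arm is \emph{chosen at count $n$} if it is
pulled after the initialization when it has $n$ earlier pulls.

Write $\delta=\delta_i$ and $h=h_i$. By (A2) there are
$m_0,m_1\in(\theta_i,\theta_1)$ with
\[
 H^2(m_0,\theta_1)=\delta/4,\qquad H^2(m_1,\theta_1)=\delta e^{-h}/4.
\]
Take $m_1=m_0$ if $h=0$. Let $F(m)$ be the event that $U_1\leqslant m$ in some
round after the initialization. Let $\Omega_1$ be the event of
Lemma~\ref{lem:clock}. Its complement contributes at most $2/T$ to $\E[N_i(T)]$.
We cover $\Omega_1$ by three cases.

\emph{Case 1: $F(m_0)$ occurs.} If arm $i$ is chosen at count $n$,
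Lemma~\ref{lem:clock} gives $in\leqslant C\ell\lambda_i\leqslant C\ell T$. Hence
$N_i(T)\leqslant C\ell T/i$. By Lemma~\ref{lem:under} and \eqref{eq:scale}, this
case has probability at most $C\Lambda_i/(T\ell^2)$. It contributes at most
$C\Lambda_i/(i\ell)$.

\emph{Case 2: $F(m_1)$ occurs and $F(m_0)$ does not.} This requires $h>0$. By
Lemma~\ref{lem:under} and \eqref{eq:scale}, the probability is at most
$Ce^h\Lambda_i/(T\ell^2)=C/\ell^2$. Whenever arm $i$ is chosen, $\mathcal C_i$
contains some $\theta>m_0$. For this point,
$H^2(\theta_i,\theta)\geqslant H^2(\theta_i,m_0)\geqslant\delta/4$. By
\eqref{eq:radius}, $N_i(T)\leqslant41\ell/\delta$. This case contributes at most
$C/\delta$.

\emph{Case 3: $F(m_1)$ does not occur.} Suppose that arm $i$ is chosen at a count
$n\geqslant1/\delta$. Lemma~\ref{lem:clock} gives
$\lambda_i\geqslant\Lambda_i/(C\ell)$, so $g_i\leqslant h+C\log\ell$. Since
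$U_i\geqslant U_1>m_1$,
\[
 \sup_{\theta>m_1}L_{i,n}(\theta)>e^{-h-C\log\ell}L_{i,n}(\theta_i).
\]
Thus $N_i(T)\leqslant1+1/\delta+\sigma$, where $\sigma$ is defined in
Lemma~\ref{lem:time} with $m=m_1$ and $y=C\log\ell$. By that lemma, this case
contributes at most $W_i(h)+C\log\ell/\delta$.

Adding the contributions proves the theorem.
\end{proof}

\section{Supporting lemmas}
We use Ville's inequality throughout: a nonnegative supermartingale started at
$s$ ever reaches $u>0$ with probability at most $s/u$.

\begin{lemma}\label{lem:order}
Under (A1), $B(a,d)\geqslant B(a,b)+B(b,d)$ whenever $a\leqslant b\leqslant d$. In
particular, $H(a,d)\geqslant\max(H(a,b),H(b,d))$.
\end{lemma}
\begin{proof}
Let $u,v,w$ be the square roots of $p_a,p_b,p_d$. By (A1),
\[
 \big(u(x)v(y)-u(y)v(x)\big)\big(v(x)w(y)-v(y)w(x)\big)\geqslant0
\]
for all $x,y$. The integral of the left side is
$2\rho(a,b)\rho(b,d)-2\rho(a,d)$.
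\end{proof}

For a sub-optimal arm $i$, put
$S_n=\log(L_{i,n}(\theta_i)/L_{i,n}(\theta_1))\in(-\infty,\infty]$.

\begin{lemma}\label{lem:W}
Inequality \eqref{eq:W} holds. Moreover, $\E[-\inf_{n\geqslant0}S_n]\leqslant1$
and $\P\{\tau_i(x)>n\}\leqslant e^{x/2-nB_i}$. If $N$ is a finite stopping time
for the rewards of arm $i$, possibly using independent auxiliary randomness, then
\begin{equation}\label{eq:restart}
 W_i(x)\leqslant\E[N]+\E\big[W_i((x-S_N)_+)\big].
\end{equation}
In particular, $W_i(x+y)\leqslant W_i(x)+W_i(y)$.
\end{lemma}
\begin{proof}
Ville's inequality for $e^{-S_n}$ gives the bound on the infimum. Markov's
inequality and $\E[e^{-S_n/2}]=e^{-nB_i}$ give the tail bound. Summing
$\min(1,e^{x/2-nB_i})$ over $n\geqslant0$ gives at most
$x/(2B_i)+1+1/\delta_i$. The lower bound in \eqref{eq:W} follows from Wald's
identity, and is trivial if $\KL_i=\infty$. For \eqref{eq:restart}, restart the
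walk at time $N$ and wait until it has gained $(x-S_N)_+$. Taking $N=\tau_i(x)$
at level $x+y$ gives subadditivity.
\end{proof}

The next two lemmas replace the Chernoff bound for exponential families. The
first estimates a Shtarkov integral \cite{Sht} by Rademacher--Menshov chaining.
The second is a time-uniform likelihood-ratio inequality of the type studied by
Wong and Shen \cite{WS}.

\begin{lemma}\label{lem:sht}
Let $\mathcal Q$ be a finite ordered family of densities satisfying (A1). Suppose
that its first and last members satisfy $B\leqslant k/n$, where $k\geqslant1$. Then
\[
 \int\max_{q\in\mathcal Q}q^{\otimes n}\leqslant Ck\log^2(2kn).
\]
\end{lemma}
\begin{proof}
Let $q_0$ be the first member and put $s(q)=B(q_0,q)\in[0,k/n]$. By
Lemma~\ref{lem:order}, $s$ is nondecreasing and $H^2(q,q')\leqslant|s(q)-s(q')|$.
For $0\leqslant j\leqslant J=\lceil\log_2(32kn)\rceil$, split $[0,k/n]$ dyadically
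into $2^j$ intervals. Call their nonempty preimages under $s$ the cells of depth
$j$. Represent each cell by its first member.

Consider a cell of depth $J$ with first member $a$ and last member $b$. Their
total variation distance $\varepsilon$ is at most $1/(4n)$. Let $y$ be a median of
$a$ and let $q$ belong to the cell. We use the same letters for densities and
their measures. Integrating (A1), and then using stochastic order, gives
\begin{align*}
 q(x)&\leqslant a(x)\frac{q([y,\infty))}{a([y,\infty))}
 \leqslant(1+2\varepsilon)a(x)&&(x\leqslant y),\\
 q(x)&\leqslant b(x)\frac{q((-\infty,y])}{b((-\infty,y])}
 \leqslant(1+4\varepsilon)b(x)&&(x\geqslant y).
\end{align*}
The two denominators are at least $1/2$ and $1/2-\varepsilon$. Hence the density
$\varphi=\max(a,b)/(1+\varepsilon)$ satisfies
$q^{\otimes n}\leqslant e^{5n\varepsilon}\varphi^{\otimes n}\leqslant4\varphi^{\otimes n}$
throughout the cell. Also,
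$\|\sqrt{\max(a,b)}-\sqrt a\|_2\leqslant\|\sqrt b-\sqrt a\|_2$. Normalizing a
vector at most doubles its distance to a unit vector, so
$H^2(\varphi,a)\leqslant4\cdot2^{-J}k/n$.

Put $f_q=\sqrt{q^{\otimes n}}$, so that $\|f_q-f_{q'}\|_2^2\leqslant2nH^2(q,q')$.
Join $f_{q_0}$ to each $f_\varphi$ through the representatives of the nested
cells. At depth $j\geqslant1$ there are at most $2^j$ increments, each of squared
norm at most $4k2^{-j}$. The pointwise maximum of their absolute values therefore
has norm at most $2\sqrt k$. For the last increments $f_\varphi-f_a$, the same
argument gives $\sqrt{8k}$. Thus
$\|\max_\varphi f_\varphi\|_2\leqslant1+(2J+3)\sqrt k$. Squaring proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $L_n$ be the likelihood of an i.i.d.\ sample from $P_\theta$. Let
$\xi\in[0,\infty]$ be the infimum of the numbers $u$ such that
\[
 L_n(\eta)\leqslant e^u\rho(\eta,\theta)^nL_n(\theta)
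 \qquad\text{for all }\eta\in\Theta,\ 1\leqslant n\leqslant T.
\]
\begin{itemize}
\item[(a)] $\P\{\xi>u\}\leqslant C\ell^3e^{-u/2}$ for $u\geqslant0$. Hence
$\E[\xi]\leqslant C\log\ell$.
\item[(b)] $\P\{\exists n\leqslant T:\sup_\eta L_n(\eta)\geqslant e^uL_n(\theta)\}
\leqslant C\ell^4e^{-u}$ for $u\leqslant2\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
For every countable family $\mathcal Q$ of densities,
\begin{equation}\label{eq:max}
 \P\Big\{\exists n\leqslant N:\sup_{q\in\mathcal Q}q^{\otimes n}(X_1,\dots,X_n)
 \geqslant e^vL_n(\theta)\Big\}\leqslant e^{-v}\int\sup_{q\in\mathcal Q}q^{\otimes N}.
\end{equation}
To see this, integrate $\sup_qq^{\otimes N}$ over its last $N-n$ coordinates. The
result dominates $\sup_qq^{\otimes n}$, and its ratio to $L_n(\theta)$ is a
supermartingale.

(a) When $\rho=\rho(\eta,\theta)>0$, put $q_\eta=\sqrt{p_\eta p_\theta}/\rho$.
These densities satisfy (A1), and $q_\theta=p_\theta$. H\"older's inequality gives
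$\rho\leqslant(\int p_\eta^{1/4}p_\theta^{3/4})^{2/3}$. Therefore
$\rho(q_\eta,q_\theta)\geqslant\rho$, that is,
$B(q_\eta,q_\theta)\leqslant B(\eta,\theta)$.

Suppose that $\xi>u$. By (A2) and (A3), some $n\leqslant T$ and $\eta\in D$
satisfy $L_n(\eta)>e^u\rho^nL_n(\theta)$. Almost surely this $\eta$ has $\rho>0$,
because $D$ is countable. Choose a power of two $N$ with $n\leqslant N<2n$, and an
integer $k$ with $k-1\leqslant NB(\eta,\theta)<k$. Then
\[
 \frac{q_\eta^{\otimes n}(X_1,\dots,X_n)}{L_n(\theta)}
 >e^{u/2}\rho^{-n/2}\geqslant e^{u/2+(k-1)/4}.
\]
Split the family $\{q_\eta:\eta\in D\cup\{\theta\},\ NB(\eta,\theta)\leqslant k\}$
at $\theta$, keeping $\theta$ in both halves. Lemma~\ref{lem:sht} applies to each
half by monotone convergence. By \eqref{eq:max} and a union bound,
\[
 \P\{\xi>u\}\leqslant\sum_{N=2^j<2T}\ \sum_{k\geqslant1}
 Ck\log^2(2kN)e^{-u/2-(k-1)/4}\leqslant C\ell^3e^{-u/2}.
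\]

(b) The claim is trivial for $u<1$. Let $u\geqslant1$. By (a), we may discard the
event $\{\xi>2u\}$. On the remaining part of the event in (b), some $n\leqslant T$
and $\eta\in D$ satisfy $L_n(\eta)>e^{u-1}L_n(\theta)$. This forces
$nB(\eta,\theta)\leqslant2u$, so $NB(\eta,\theta)\leqslant4u$ with $N$ as above.
Apply Lemma~\ref{lem:sht} and \eqref{eq:max} to these densities $p_\eta$ on each
side of $\theta$. Summing over $N$ gives at most
$C\ell u\log^2(16uT)e^{-u}\leqslant C\ell^4e^{-u}$.
\end{proof}

Let $\xi_j$ be the variable $\xi$ for the rewards of arm $j$, and let
$\Omega_0=\{\max_j\xi_j\leqslant8\ell\}$. Then
$\P(\Omega_0^c)\leqslant CK\ell^3T^{-4}\leqslant T^{-2}$. Every
$\theta\in\mathcal C_j$ satisfies $L_{j,N_j}(\theta)>e^{-g_j}L_{j,N_j}(\theta_j)$.
So on $\Omega_0$, in every round,
\begin{equation}\label{eq:radius}
 N_jH^2(\theta,\theta_j)\leqslant g_j+\xi_j\leqslant10\ell
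 \qquad\text{for all }\theta\in\mathcal C_j.
\end{equation}

The next lemma shows that an arm cannot run far ahead of the others.

\begin{lemma}\label{lem:clock}
There is an event $\Omega_1\subseteq\Omega_0$ of probability at least $1-2T^{-2}$
on which, whenever an arm $i$ is chosen at count $n$,
\[
 \lambda_i\geqslant\frac{M_i(n)}{C\ell},\qquad\text{where}\quad
 M_i(n)=in+\sum_{j>i}\min(n,1/\delta_j).
\]
\end{lemma}
\begin{proof}
Fix $i$ and $n\leqslant T$. If $M_i(n)\leqslant64\ell n$, the claim follows from
$\lambda_i\geqslant n$. Assume the contrary. Put $w_j=n$ for $j\leqslant i$, and
$w_j=\min(n,1/\delta_j)$ for $j>i$. Put $n_j=w_j/(704\ell)$ and
\[
 \theta^+=\sup\{\theta\in\Theta:H^2(\theta,\theta_i)\leqslant10\ell/n\}.
\]
Let $V_{j,k}$ be the index \eqref{eq:U} computed from the first $k$ rewards of arm
$j$ at level $7\log\ell$. It depends only on those rewards, and
$U_j\geqslant V_{j,N_j}$. The events
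\[
 G_j=\{V_{j,k}\geqslant\theta^+\text{ for all }1\leqslant k\leqslant n_j\}
\]
are independent. We claim that $\P(G_j)\geqslant1/2$.

If the rewards are drawn from $P_\theta$, then $V_{j,k}\geqslant\theta$ for all
$k\leqslant T$ with probability at least $1-C\ell^{-3}\geqslant3/4$, by
Lemma~\ref{lem:dev}(b). This proves the claim when $\theta_j\geqslant\theta^+$.
Otherwise take $\theta\geqslant\max(\theta_i,\theta_j)$ with
$H^2(\theta,\theta_i)\leqslant10\ell/n$. For $j\leqslant i$,
Lemma~\ref{lem:order} gives $H^2(\theta_j,\theta)\leqslant10\ell/n$. For $j>i$,
that lemma and the triangle inequality give
$H^2(\theta_j,\theta)\leqslant2\delta_j+20\ell/n$. Both bounds are at most
$22\ell/w_j$. The laws of $\lfloor n_j\rfloor$ rewards under $\theta_j$ and
$\theta$ thus differ by at most $\sqrt{44/704}=1/4$ in total variation. So with
probability at least $1/2$, $V_{j,k}\geqslant\theta$ for all $k\leqslant n_j$.
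Taking $\theta=\theta^+$, or letting $\theta$ increase to $\theta^+$, proves the
claim.

Suppose that $\Omega_0$ holds and arm $i$ is chosen at count $n$. Then
$U_i\leqslant\theta^+$ by \eqref{eq:radius}. If $G_j$ holds and
$N_j\leqslant n_j$, then $U_j\geqslant U_i$ and $N_j<n$. This contradicts the
selection rule. Therefore
\[
 \lambda_i\geqslant\frac1{704\ell}\sum_jw_j\I\{G_j\}.
\]
The variables $w_j\I\{G_j\}/n$ are independent and lie in $[0,1]$. Their sum has
mean at least $M_i(n)/(2n)$. By the multiplicative Chernoff bound,
\[
 \P\Big\{\sum_jw_j\I\{G_j\}\leqslant M_i(n)/4\Big\}
 \leqslant e^{-M_i(n)/(16n)}\leqslant T^{-4}.
\]
A union bound over at most $T^2$ pairs $(i,n)$ completes the proof.
\end{proof}

For $\kappa>0$ put $\Lambda(\kappa)=\sum_j1/\max(\delta_j,\kappa)$. This function
is nonincreasing, and
\begin{equation}\label{eq:scale}
 \Lambda(\kappa)\leqslant\Lambda_i\delta_i/\kappa\qquad\text{for }\kappa\leqslant\delta_i.
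\end{equation}

\begin{lemma}\label{lem:under}
If $m<\theta_1$ and $\kappa=H^2(m,\theta_1)$, then
$\P(F(m)\cap\Omega_0)\leqslant C\Lambda(\kappa)/(T\ell^2)$.
\end{lemma}
\begin{proof}
Work on $\Omega_0$, and consider the first round in which $U_1\leqslant m$. The
set $\mathcal C_1$ contains a point $\theta\leqslant m$, so
$N_1\leqslant10\ell/\kappa$ by \eqref{eq:radius}.

If $\delta_j\geqslant4\kappa$, then $\theta_j<m$ and
$H^2(\theta_j,m)\geqslant\delta_j/4$. In earlier rounds arm $j$ was chosen only
with $U_j\geqslant U_1>m$, so \eqref{eq:radius} gives
$N_j\leqslant41\ell/\delta_j$. If $\delta_j<4\kappa$, we use instead
$N_1\leqslant40\ell/\max(\delta_j,\kappa)$. Together these bounds give
$\lambda_1\leqslant41\ell\Lambda(\kappa)$. Hence
\[
 g_1\geqslant u:=\log\frac{T\ell^6}{41\Lambda(\kappa)}.
\]
The number $u$ is deterministic and at most $2\ell$. Since
$\theta_1\notin\mathcal C_1$, the event in Lemma~\ref{lem:dev}(b) occurs for arm
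$1$. Its probability is at most $C\ell^4e^{-u}$.
\end{proof}

\begin{lemma}\label{lem:time}
Let arm $i$ be sub-optimal, $\delta=\delta_i$, $0\leqslant h\leqslant\ell$ and
$y\geqslant0$. Let $m\in(\theta_i,\theta_1)$ satisfy
$H^2(m,\theta_1)\leqslant\delta e^{-h}/4$. Let $\sigma$ be the largest
$n\leqslant T$ with
\[
 \sup_{\theta>m}L_{i,n}(\theta)>e^{-h-y}L_{i,n}(\theta_i),
\]
and put $\sigma=0$ if there is none. Then
$\E[\sigma]\leqslant W_i(h)+C(y+\log\ell)/\delta$.
\end{lemma}
\begin{proof}
We first reduce the supremum to the single point $m$. Couple the rewards $X_k$ of
arm $i$ with i.i.d.\ variables $X_k'\geqslant X_k$ of law $P_m$. For $\theta>m$,
(A1) gives
\[
 p_\theta(X_k)\leqslant p_m(X_k)\,p_\theta(X_k')/p_m(X_k').
\]
Hence $L_{i,n}(\theta)\leqslant e^{\xi'}L_{i,n}(m)$, where $\xi'$ is the variable
of Lemma~\ref{lem:dev} for the sample $(X_k')$. Put
$Z_k'=\log(p_{\theta_i}/p_m)(X_k)$ and $S_n'=Z_1'+\dots+Z_n'$. Then
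\begin{equation}\label{eq:sigma}
 S'_\sigma\leqslant h+y+\xi'.
\end{equation}

Next we show that $S'$ is not far below $h$ at time $\tau=\tau_i(h)$. Let
$n_0=\lceil2\ell/\delta\rceil$ and $G=\{\tau\leqslant n_0\}$. By
Lemma~\ref{lem:W}, $\P(G^c)\leqslant1/T$. Regard $G$ as a set of samples of length
$n_0$. Ville's inequality gives $P_{\theta_1}^{\otimes n_0}(G)\leqslant e^{-h}$.
The triangle inequality in $L^2$ then gives
\[
 P_m^{\otimes n_0}(G)\leqslant2e^{-h}+4n_0H^2(m,\theta_1)\leqslant C\ell e^{-h}.
\]
Put $\zeta_1=(h-S'_\tau)_+\I\{G\}$. Changing measure at time $\tau$, we obtain for
$v\geqslant0$
\[
 \P\{\zeta_1>v\}\leqslant e^{h-v}P_m^{\otimes n_0}(G)\leqslant C\ell e^{-v}.
\]
Thus $\E[\zeta_1]\leqslant C\log\ell$.

Finally, $S'$ grows linearly after $\tau$. Since
$H^2(\theta_i,m)\geqslant\delta/4$, we have $\E[e^{-Z_k'/2}]\leqslant e^{-\delta/4}$.
By Ville's inequality,
\[
 \zeta_2=\sup_{k\geqslant0}\Big(\frac{k\delta}2-Z'_{\tau+1}-\dots-Z'_{\tau+k}\Big)
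\]
satisfies $\P\{\zeta_2>v\}\leqslant e^{-v/2}$, so $\E[\zeta_2]\leqslant2$. On $G$,
for $n\geqslant\tau$, we have $S_n'\geqslant h-\zeta_1-\zeta_2+(n-\tau)\delta/2$.
Comparing this with \eqref{eq:sigma} gives
\[
 \sigma\leqslant\tau+\frac2\delta(y+\xi'+\zeta_1+\zeta_2)+T\,\I\{G^c\}.
\]
Taking expectations proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
We use the change of measure of Lai and Robbins, with a quantitative choice of
the alternative. Drop the index $i$ from $\delta_i,B_i,h_i,W_i$, and write
$N=N_i(T)$. Let $P,Q$ be the laws of arms $i$ and $1$, with densities $p,q$. Given
the other arms' rewards and the randomness of the policy, $N$ is a stopping time
for the rewards of arm $i$. We may assume that $h>0$ and
\begin{equation}\label{eq:EN}
 \E[N]\leqslant W(h)\leqslant\frac h{2B}+\frac2\delta,
\end{equation}
since otherwise there is nothing to prove.

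For $\theta'>\theta_1$, put $q'=p_{\theta'}$, $\kappa=H^2(\theta_1,\theta')$ and
$S'_n=\log(L_{i,n}(\theta_i)/L_{i,n}(\theta'))$. In Steps 2 and 3 we find
$\theta'$ and $r\geqslant0$ such that
\begin{gather}
 \kappa\geqslant c\,\delta e^{-r}\ell^{-4},\label{eq:far}\\
 \E[(y-S_N)_+]\leqslant\E[(y-S_N')_+]+CB/\delta
 \qquad(0\leqslant y\leqslant\ell).\label{eq:near}
\end{gather}
In part (b), $r$ is the number in the statement. In part (a), it will satisfy
$W(r)\leqslant C/\delta$.

\emph{Step 1: these properties imply the theorem.} Put $y=h-r$. If $y\leqslant0$,
then $W(h)\leqslant W(r)$ and we are done. Assume that $y>0$. Let $\P'$ be the law
of the instance in which $\theta_i$ is replaced by $\theta'$. There, each arm
$j\ne i$ has squared Hellinger distance at least $\max(\delta_j,\kappa)$ from the
best arm. Stability, Markov's inequality, \eqref{eq:scale} and \eqref{eq:far} give
\[
 \P'\{N\leqslant T/2\}\leqslant2A\ell\Lambda(\kappa)/T\leqslant CA\ell^5e^{-y}.
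\]
The likelihood ratio of the history under the two instances is $e^{S_N'}$. Hence
\[
 \P\{S'_N<y-v,\ N\leqslant T/2\}\leqslant CA\ell^5e^{-v}.
\]
By \eqref{eq:EN} and $T\delta\geqslant e^h$, we also have
$\P\{N>T/2\}\leqslant(h+4)e^{-h}$. On that event we use
$(y-S_N')_+\leqslant h-\inf_nS_n'$, where $\E[-\inf_nS_n']\leqslant1$. Altogether,
$\E[(y-S'_N)_+]\leqslant C\log(A\ell)$. Lemma~\ref{lem:W} and \eqref{eq:near} now give
\[
 W(h)\leqslant W(r)+\E[N]+\frac{\E[(y-S_N)_+]}{2B}+\frac2\delta
 \leqslant W(r)+\E[N]+\frac{C\log(A\ell)}\delta.
\]

\emph{Step 2: the alternative in part (a).} Let $Z=\log(p/q)$ and
$b(t)=-\log\E_Q[e^{tZ}]$. The function $b$ is concave, with $b(0)=b(1)=0$ and
$b(1/2)=B$. For $s\geqslant0$, the function $\beta(s)=-b(-s)$ is nonnegative and
continuous on its domain. By regularity, it tends to infinity at any finite right
end of that domain. So there is a smallest $s>0$ such that $s=1/\ell$ or
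$\beta(s)=4B/\ell$. Fix this $s$, write $\beta=\beta(s)\leqslant4B/\ell$, and take
$\theta'=\theta_1+s(\theta_1-\theta_i)$. Then
\[
 q'=qe^{-sZ-\beta},\qquad S_n'=(1+s)S_n+n\beta.
\]
It follows that $(y-S_N)_+\leqslant(y-S'_N)_++1+4BN/\ell$. With \eqref{eq:EN},
this proves \eqref{eq:near}. It remains to choose $r$.

Suppose first that $\beta=4B/\ell$. By concavity,
\[
 B(p,q')=b\Big(\frac{1-s}2\Big)+\frac\beta2\geqslant(1-s)B+\frac{2B}\ell
 \geqslant B+\frac\delta\ell.
\]
Thus $H^2(p,q')\geqslant\delta(1+e^{-B}/(2\ell))$, and the triangle inequality
gives $\sqrt\kappa\geqslant\sqrt\delta\,e^{-B}/(5\ell)$. So \eqref{eq:far} holds
with $r=2B$, and $W(2B)\leqslant3/\delta$ by \eqref{eq:W}.

Suppose now that $s=1/\ell$. Put $Y=Z+\beta/s$ and $v=\E_Q[\min(Y^2,1)]>0$. Then
\[
 2\kappa=\E_Q[(e^{-sY/2}-1)^2]\geqslant cs^2v.
\]
If $v\geqslant\delta/2$, take $r=0$. Otherwise take $r=\log(\delta/(2v))$. In both
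cases \eqref{eq:far} holds, and only the second requires a bound on $W(r)$.

Let $G=\{Y>1\}$, $f=e^{Y/2}\I\{G^c\}$ and $z=e^{-\beta/s}\leqslant1$. Then
$Q(G)\leqslant v$ and $(f-1)^2\leqslant\min(Y^2,1)$. Also, $P(G^c)=z\E_Q[f^2]$ and
$(1-\delta)^2\geqslant z(\E_Q[f])^2$. Therefore
\[
 P(G^c)-(1-\delta)^2\leqslant\operatorname{Var}_Qf\leqslant v,
 \qquad\text{so}\qquad P(G)\geqslant\delta-v\geqslant\delta/2.
\]
It follows that $P\{Z\geqslant r-1\}\geqslant P(G)-e^{r-1}Q(G)\geqslant\delta/4$.
Let $J$ be the first time at which the walk $S_n$ makes a step of size at least
$r-1$. Then $\E[J]\leqslant4/\delta$ and $(r-S_J)_+\leqslant1-\inf_nS_n$. Applying
\eqref{eq:restart} at $J$, and then \eqref{eq:W}, gives $W(r)\leqslant7/\delta$.

\emph{Step 3: the alternative in part (b).} By continuity, choose $\theta'$ with
$\kappa=\delta e^{-r}\ell^{-4}$. For the rewards $X_k$ of arm $i$, put
$Y_k=\sqrt{q'(X_k)/q(X_k)}-1$ if $q(X_k)>0$, and $Y_k=0$ otherwise. Then
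$\E[Y_k^2]\leqslant2e^r\kappa=2\delta\ell^{-4}$, and
\[
 \E[Y_k]=-\kappa+\int_{q>0}\Big(1+\sqrt{p/q}\Big)(\sqrt p-\sqrt q)(\sqrt{q'}-\sqrt q).
\]
By the Cauchy--Schwarz inequality,
$|\E[Y_k]|\leqslant\kappa+4e^{r/2}\sqrt{\delta\kappa}\leqslant5\delta\ell^{-2}$.

Let $n_0=\lceil\ell^2/\delta\rceil$. By \eqref{eq:EN} and the inequalities of
Markov and Kolmogorov, outside an event of probability at most $C/\ell$ we have
\[
 N\leqslant n_0,\qquad\sum_{k\leqslant n_0}Y_k^2\leqslant\frac14,\qquad
 \min_{n\leqslant n_0}\sum_{k\leqslant n}Y_k\geqslant-11.
\]
Suppose that these three bounds hold. Either $S_N=\infty$, or the inequality
$\log(1+t)\geqslant t-t^2$ for $|t|\leqslant1/2$ gives
\[
 S_N'-S_N=-2\sum_{k\leqslant N}\log(1+Y_k)\leqslant23.
\]
In either case $(y-S_N)_+\leqslant(y-S'_N)_++23$. On the exceptional event,
$(y-S_N)_+\leqslant\ell-\inf_nS_n$, which contributes at most $C$ to the
expectation. Since $B\geqslant\delta$, this proves \eqref{eq:near}.
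\end{proof}

\end{document}
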